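# A short proof of the perturbation bound for the homology embedding of a connected sum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Meilă bounded the distance between the null space of the $k$-Laplacian of a connected sum and that of its disjoint summands. We prove their theorem from one Cauchy–Schwarz estimate and the block triangular form of the boundary matrix, with no appeal to a perturbation theorem. Under their conventions, the displayed inequality follows from a single test vector, because its right-hand side is never below the trivial bound. Without those conventions it can fail. The same block form sharpens their estimates on the Laplacians and gives subspace bounds in every degree $k\ge1$. With a modified eigengap assumption, these bounds tend to zero as the connection between the summands weakens.

## 1 Motivation

The null space of the $k$-Laplacian assigns coordinates to the $k$-cells of a complex. If the complex is glued from weakly connected pieces, one expects each coordinate, after a rotation, to be concentrated on one piece. Theorem 1 of Chen and Meilă [1] makes this quantitative for connected sums of manifolds.

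Their proof expands the up and down Laplacians separately in a family of error matrices controlled by fifteen inequalities. It then uses two lemmas, a spectral bound from [7], and the Davis–Kahan variant of [10]. We work with the boundary matrices instead. These are block triangular, and one estimate on their rows controls every block.

Sections 2 and 3 fix the notation and recall the statement to be proved. Section 4 gives the result, whose complete proof is Supplement A. Sections 5 and 6 examine the hypotheses and are not needed for that proof.

## 2 Background in Hodge theory and topology

**Complexes and boundary matrices.** All complexes are finite, and are simplicial or cubical. We write $\sigma\succ\nu$ if $\nu$ is a face of $\sigma$ of codimension one. An $(\ell+1)$-cell has $\lambda_\ell$ such faces, where $\lambda_\ell=\ell+2$ for simplices and $\lambda_\ell=2\ell+2$ for cubes. The boundary matrix $B_\ell$ has entry $\pm1$ at $(\nu,\sigma)$ if $\sigma\succ\nu$, and $0$ otherwise. It satisfies $B_\ell B_{\ell+1}=0$.

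**$k$-Laplacian.** Weights $w_{k+1}$ on the $(k+1)$-cells determine $w_\ell(\nu)=\sum_{\sigma\succ\nu}w_{\ell+1}(\sigma)$ for $\ell=k,k-1$. All weights are positive, and $W_\ell=\operatorname{diag}(w_\ell)$. Set

$$A_\ell=W_{\ell-1}^{-1/2}B_\ell W_\ell^{1/2},\qquad \mathcal L^{\rm down}=A_k^\top A_k,\qquad \mathcal L^{\rm up}=A_{k+1}A_{k+1}^\top,\qquad \mathcal L=\mathcal L^{\rm down}+\mathcal L^{\rm up}.$$

The *eigengap* of a positive semidefinite matrix is its least nonzero eigenvalue. Unmarked norms are Euclidean or spectral.

**Homology embedding.** The space $\ker\mathcal L=\ker A_k\cap\ker A_{k+1}^\top$ is the orthogonal complement of $\operatorname{im}A_{k+1}$ in $\ker A_k$. It is therefore isomorphic to the real homology $\mathcal H_k$, of dimension $\beta_k$ [4]. The same reasoning applies to the chain complex of a pair. A *homology embedding* is a matrix whose columns form an orthonormal basis of $\ker\mathcal L$.

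## 3 Definitions, theoretical aims, and prior works

**Definitions.** The setting is that of [1]. The complex $\mathrm{SC}$ represents a connected sum $\mathcal M=\mathcal M_1\sharp\cdots\sharp\mathcal M_\kappa$, and its vertices are partitioned into sets $\mathcal I_1,\dots,\mathcal I_\kappa$. The complex $\widehat{\mathrm{SC}}$ is the disjoint union of *pieces* $\widehat{\mathrm{SC}}^{(i)}$ on these sets. Hats mark quantities that belong to $\widehat{\mathrm{SC}}$. The two homology embeddings are $Y$ and $\hat Y$. The Laplacian of the $i$-th piece has eigengap $\delta_i$, and $\delta=\min_i\delta_i$.

An $\ell$-cell is *kept* if it lies in both complexes, *created* if it lies only in $\mathrm{SC}$, and *destroyed* if it lies only in $\widehat{\mathrm{SC}}$. These cells form the sets $\mathfrak N_\ell$, $\mathfrak C_\ell$ and $\mathfrak D_\ell$. We omit the subscript when $\ell=k$. A kept $(k+1)$-cell has the same weight $\tilde w_{k+1}$ in both complexes. Summing these weights over kept cofaces defines $\tilde w_k$ and then $\tilde w_{k-1}$, so $\tilde w_\ell\le\min\{w_\ell,\hat w_\ell\}$.

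Extend $Y$ and $\hat Y$ by zero to $\mathfrak N\cup\mathfrak C\cup\mathfrak D$. On this index set put

$$L=\mathcal L\oplus\hat{\mathcal L}_{\mathfrak D\mathfrak D},\qquad \hat L=\hat{\mathcal L}\oplus\mathcal L_{\mathfrak C\mathfrak C},$$

and extend the down and up parts in the same way. The modified differences of [1] are $\mathsf{DiffL}^{\rm down}=L^{\rm down}-\hat L^{\rm down}$ and $\mathsf{DiffL}^{\rm up}=L^{\rm up}-\hat L^{\rm up}$. The quantity to be bounded is

$$\mathrm{err}=\min_{O\ \text{orthogonal}}\|Y_{\mathfrak N,:}-\hat Y_{\mathfrak N,:}O\|_F^2 .$$

**Conventions on the gluing.** The discrete connected sum of [1, Supplement A.2] has two further properties.

- **(G1)** The pieces are glued by created $k$-cells: some $k$-cell of $\mathrm{SC}$ has vertices in two different pieces.
- **(G2)** No $(k-1)$-cell is created.

Property (G2) is also forced by the formal Assumption S1 of [1], which bounds $w_{k-1}/\tilde w_{k-1}$ on all $(k-1)$-cells.

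**Theoretical aim.** Under the assumptions recalled in Section 4, Theorem 1 of [1] asserts

$$\mathrm{err}\le\frac{8\beta_k\left(\|\mathsf{DiffL}^{\rm down}\|^2+\|\mathsf{DiffL}^{\rm up}\|^2\right)}{\delta},\tag{1}$$

with

$$\begin{aligned}\|\mathsf{DiffL}^{\rm down}\|&\le\Big[2\sqrt{\epsilon'_k}+\epsilon'_k+\big(1+\sqrt{\epsilon'_k}\big)^2\sqrt{\epsilon'_{k-1}}+4\sqrt{\epsilon_{k-1}}\Big]\lambda_{k-1},\\ \|\mathsf{DiffL}^{\rm up}\|&\le\Big[2\sqrt{\epsilon'_k}+\epsilon'_k+2\epsilon_k+4\sqrt{\epsilon_k}\Big]\lambda_k .\end{aligned}\tag{2}$$

Here $\epsilon_\ell$ and $\epsilon'_\ell$ bound relative changes in the weights. The bounds (2) are worded as hypotheses in [1], but its supplement derives them. We therefore prove both (1) and (2).

**Prior works.** The only earlier argument for (1) that we know is that of [1]. It omits the square on the eigengap when applying [10, Theorem 2], and a factor 2 when splitting $\|L-\hat L\|^2$. With these restored, it gives (1) with $16/\delta^2$ in place of $8/\delta$. The subspace structure of $Y$ was observed empirically in [3]. Later work treats related questions, such as the stability of homology under changes of weight [6] and point features built from harmonic representatives [5].

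Several of our ingredients are known, and we reprove each where it is used. Lemma S1 adapts the Cauchy–Schwarz argument of Horak and Jost [7, Section 3] to submatrices. Bounding a subspace distance by a quadratic form is the method of the structure theorem for spectral clustering [9, 8]. Bounding it by a residual goes back to Davis and Kahan [2], and the alignment of two bases is the standard one in [10, Eq. (9)]. Our test vector is the coboundary of a set indicator, as in the easy half of Cheeger's inequality.

## 4 Main result: connected sum as a block triangular perturbation

**Assumption 1.** The vertices are sampled from the compact oriented manifold $\mathcal M$, with $\mathcal H_k(\mathrm{SC})\simeq\mathcal H_k(\mathcal M)$ and $\mathcal H_k(\widehat{\mathrm{SC}}^{(i)})\simeq\mathcal H_k(\mathcal M_i)$ for every $i$.

**Assumption 2.** (i) $\mathrm{SC}$ and $\widehat{\mathrm{SC}}$ have the same Betti number $\beta_k$. (ii) The eigenvalues of $\mathcal L_{\mathfrak C\mathfrak C}$ and $\hat{\mathcal L}_{\mathfrak D\mathfrak D}$ are at least $\gamma$, where $\gamma\gg\delta$.

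Part (ii) is stated as it is used in [1, Supplement A.2], which does not quantify $\gg$. If the parameter $\epsilon_{k-1}$ below is at most 1, we need only $\gamma\ge\delta$. For larger values we read it as $\gamma\ge\frac12(1+\epsilon_{k-1})\delta$.

We take $\kappa\ge2$ and $k\ge1$ throughout. For $\kappa=1$ the two complexes coincide. For $k=0$, a connected sum merges components, so Assumptions 1 and 2(i) are incompatible.

**Assumption 3.** For $\ell=k-1,k$, both $w_\ell$ and $\hat w_\ell$ are at most $(1+\epsilon_\ell)\tilde w_\ell$ on $\mathfrak N_\ell$. In addition, $\big|\sqrt{w_k/\hat w_k}-1\big|\le\sqrt{\epsilon'_k}$ on $\mathfrak N_k$.

These are five of the fifteen inequalities in Assumption S1 of [1]. They also follow from its informal version, because $|\sqrt r-1|^2\le|r-1|$.

**Theorem 1.** *Let the complexes be simplicial, and let Assumptions 1–3 hold.*

*(a) Under the conventions (G1) and (G2) of [1], inequality (1) holds.*

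*(b) With or without these conventions,*

$$\|\mathsf{DiffL}^{\rm down}\|\le\Big[2\sqrt{\epsilon'_k}+4\sqrt{\epsilon_{k-1}}\Big]\lambda_{k-1},\qquad \|\mathsf{DiffL}^{\rm up}\|\le\Big[2\sqrt{\epsilon'_k}+\epsilon_k+2\sqrt{\epsilon_k}\Big]\lambda_k .$$

*In particular, (2) holds.*

*(c) With or without these conventions,*

$$\mathrm{err}\le\frac{4\beta_k\left(\|\mathsf{DiffL}^{\rm down}\|^2+\|\mathsf{DiffL}^{\rm up}\|^2\right)}{\delta^2}\tag{3}$$

*and*

$$\mathrm{err}\le\frac{10\beta_k\left(\lambda_{k-1}\epsilon_{k-1}+\lambda_k\epsilon_k\right)}{\delta}.\tag{4}$$

Parts (a) and (b) are the theorem of [1] as printed, with smaller bounds in (2). The proof of (a), in Supplement A, shows that (1) holds for a degenerate reason. The two conventions force $k=1$. Assumption 2(ii) then makes the right-hand side of (1) at least $2\beta_k$, which bounds $\mathrm{err}$ for any two embeddings.

Part (c) supplies the intended conclusion in every degree. Inequality (3) improves by a factor of four what the argument of [1] yields. Inequality (4) keeps the first power of $\delta$. It is stronger than the result of substituting (2) into (1), whose right-hand side is at least $128\beta_k(\lambda_{k-1}^2\epsilon_{k-1}+\lambda_k^2\epsilon_k)/\delta$.

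The proof applies unchanged to cubes, which gives the counterpart of Corollary 2 of [1].

**Corollary 2** (cubical complexes). *For $k\ge1$ and under Assumptions 2–3, Theorem 1 holds for cubical complexes with $\lambda_\ell=2\ell+2$.*

## 5 Application: weakly connected summands

For $k=1$, the proof of Theorem 1(a) gives $\gamma\le2\epsilon_0$. Assumption 2(ii) therefore excludes the case in which the connection is weak compared with the eigengaps of the pieces. That case can be recovered by using only the up Laplacian of the created cells.

**Proposition 3.** *In place of Assumption 2(ii), suppose that every class in $\mathcal H_k(\mathrm{SC})$ contains a cycle supported on $\mathfrak N$. Let $\gamma^{\rm up}$ be the eigengap of $\mathcal L^{\rm up}_{\mathfrak C\mathfrak C}$, or $\infty$ if $\mathfrak C$ is empty. Then (3) and (4) hold with $\min\{\delta,\gamma^{\rm up}\}$ in place of $\delta$.*

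The proof is in Supplement B.1.

## 6 Examples

**A genus-2 surface.** Take two triangulated tori. Give one triangle of each the weight $t$, and all other triangles the weight 1. Form the connected sum by replacing the two light triangles with a tube of six triangles of weight $t$.

Then $\epsilon_0,\epsilon_1=O(t)$, and $\gamma^{\rm up}$ does not depend on $t$. As $t\to0$, the matrix $\hat{\mathcal L}$ tends to the Laplacian of two punctured tori. Its nullity is still 4, so $\delta$ has a positive limit. The punctured tori carry all of $\mathcal H_1(\mathrm{SC})$, and Proposition 3 gives $\mathrm{err}=O(t)$.

**The role of the conventions.** Property (G2) is presented in [1] as no loss of generality. In fact, neither convention can be removed from Theorem 1(a).

**Proposition 4.** *Let $k=2$. If either (G1) or (G2) is dropped, there is a family satisfying the other convention and Assumptions 1–3, with $\epsilon_1,\epsilon_2,\epsilon'_2\to0$ and $\gamma/\delta\to\infty$, in which the right-hand side of (1) tends to zero and $\mathrm{err}$ does not.*

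The constructions are in Supplement B.2.

## 7 Conclusion

The theorem of [1] follows from a row estimate for a block triangular matrix. Its displayed inequality is true under its conventions, but is then no stronger than the trivial bound. For applications we suggest (3) and (4), with the hypothesis of Proposition 3 when $k=1$.

## References

[1] Y.-C. Chen and M. Meilă. The decomposition of the higher-order homology embedding constructed from the $k$-Laplacian. *NeurIPS*, 2021. arXiv:2107.10970. Statements are cited from the arXiv version.

[2] C. Davis and W. M. Kahan. The rotation of eigenvectors by a perturbation. III. *SIAM J. Numer. Anal.* 7:1–46, 1970.

[3] S. Ebli and G. Spreemann. A notion of harmonic clustering in simplicial complexes. arXiv:1910.07247, 2019.

[4] B. Eckmann. Harmonische Funktionen und Randwertaufgaben in einem Komplex. *Comment. Math. Helv.* 17, 1944.

[5] V. P. Grande and M. T. Schaub. Point-level topological representation learning on point clouds. arXiv:2406.02300, 2024.

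[6] N. Guglielmi, A. Savostianov, and F. Tudisco. Quantifying the structural stability of simplicial homology. arXiv:2301.03627, 2023.

[7] D. Horak and J. Jost. Spectra of combinatorial Laplace operators on simplicial complexes. *Adv. Math.* 244, 2013. arXiv:1105.2712.

[8] P. Macgregor and H. Sun. A tighter analysis of spectral clustering, and beyond. *ICML*, 2022. arXiv:2208.01724.

[9] R. Peng, H. Sun, and L. Zanetti. Partitioning well-clustered graphs: spectral clustering works! arXiv:1411.2021, 2014.

[10] Y. Yu, T. Wang, and R. J. Samworth. A useful variant of the Davis–Kahan theorem for statisticians. *Biometrika* 102, 2015. arXiv:1405.0680.

---

# Supplementary Material

## A Proof of the subspace bounds (Theorem 1)

### A.1 Block form of the Laplacians

Every face of a kept cell is kept. Listing kept cells before created ones therefore gives

$$A_\ell=\begin{pmatrix}P_\ell&Q_\ell\\0&R_\ell\end{pmatrix}\qquad(\ell=k,k+1).$$

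Hence

$$\mathcal L^{\rm down}=\begin{pmatrix}P_k^\top P_k&P_k^\top Q_k\\ Q_k^\top P_k&Q_k^\top Q_k+R_k^\top R_k\end{pmatrix},\qquad \mathcal L^{\rm up}=\begin{pmatrix}P_{k+1}P_{k+1}^\top+Q_{k+1}Q_{k+1}^\top&Q_{k+1}R_{k+1}^\top\\ R_{k+1}Q_{k+1}^\top&R_{k+1}R_{k+1}^\top\end{pmatrix}.\tag{S1}$$

The same holds with hats, with destroyed cells in place of created ones. For $\bullet\in\{\mathrm{down},\mathrm{up}\}$, put $E^\bullet=\mathcal L^\bullet_{\mathfrak N\mathfrak N}-\hat{\mathcal L}^\bullet_{\mathfrak N\mathfrak N}$. By definition,

$$\mathsf{DiffL}^\bullet=\begin{pmatrix}E^\bullet&\mathcal L^\bullet_{\mathfrak N\mathfrak C}&-\hat{\mathcal L}^\bullet_{\mathfrak N\mathfrak D}\\ \mathcal L^\bullet_{\mathfrak C\mathfrak N}&0&0\\-\hat{\mathcal L}^\bullet_{\mathfrak D\mathfrak N}&0&0\end{pmatrix}.\tag{S2}$$

### A.2 A useful lemma

**Lemma S1.** *Every submatrix $M$ of $A_\ell$ satisfies $\|M\|^2\le\lambda_{\ell-1}\max_\nu\|M_{\nu,:}\|^2$. The rows of $A_\ell$ have norm 1, and those of $Q_\ell$ have squared norm at most $\epsilon_{\ell-1}/(1+\epsilon_{\ell-1})$. Consequently*

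$$\|P_\ell\|^2,\ \|R_\ell\|^2\le\lambda_{\ell-1},\qquad\|Q_\ell\|^2\le\lambda_{\ell-1}\epsilon_{\ell-1}.$$

*The same holds with hats.*

**Proof.** Cauchy–Schwarz gives $(Mx)_\nu^2\le\|M_{\nu,:}\|^2\sum_{\sigma\succ\nu}x_\sigma^2$. Summing over $\nu$ proves the first claim, because each $\sigma$ has $\lambda_{\ell-1}$ faces.

The squares of the nonzero entries in row $\nu$ of $A_\ell$ are $w_\ell(\sigma)/w_{\ell-1}(\nu)$ for $\sigma\succ\nu$, and they sum to 1. If $\nu$ is kept, the kept $\sigma$ contribute at least $\tilde w_{\ell-1}(\nu)/w_{\ell-1}(\nu)\ge1/(1+\epsilon_{\ell-1})$. ∎

### A.3 Proof of Theorem 1

**Proof of (a).** The cell in (G1) contains an edge from some $\mathcal I_i$ to its complement. If $k\ge2$, this edge lies in a $(k-1)$-face. That face is created, contrary to (G2). So $k=1$ and $A_1=(P_1\ \ Q_1)$.

Let $c$ be the largest squared row norm of $Q_1$, attained at the vertex $v$. The vector $x=W_1^{1/2}B_1^\top\mathbf 1_{\mathcal I_i}$ is nonzero and is supported on the edges leaving $\mathcal I_i$, all of which are created. It satisfies $A_2^\top x=0$, because $B_1B_2=0$. Assumption 2 and Lemma S1 give

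$$\gamma\|x\|^2\le x^\top\mathcal Lx=\|Q_1x_{\mathfrak C}\|^2\le2c\|x\|^2 .$$

Restrict $P_1^\top Q_1$ to the rows and columns indexed by edges at $v$. Two distinct edges at $v$ have no other common vertex. This submatrix is therefore the outer product of row $v$ of $P_1$ and row $v$ of $Q_1$, whose squared norms are $1-c$ and $c$. By (S1) and (S2), it is also a submatrix of $\mathsf{DiffL}^{\rm down}$. Hence

$$\|\mathsf{DiffL}^{\rm down}\|^2\ge c(1-c)\ge\frac{\gamma}{2(1+\epsilon_0)}\ge\frac\delta4 ,$$

and the right-hand side of (1) is at least $2\beta_k$. On the other hand,

$$\|Y-\hat Y\|_F^2+\|Y+\hat Y\|_F^2=4\beta_k ,$$

so one of $O=\pm I$ gives $\mathrm{err}\le2\beta_k$. ∎

*Remark.* This proof also works if $\gamma$ bounds only the nonzero eigenvalues of $\mathcal L_{\mathfrak C\mathfrak C}$. A null vector of that block, extended by zero, lies in $\ker A_1$, and so is orthogonal to $x\in\operatorname{im}A_1^\top$.

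**Proof of (b).** On $\mathfrak N_\ell$, put $S_\ell=\operatorname{diag}\sqrt{w_\ell/\hat w_\ell}$ and $s_\ell=\|S_\ell-I\|$. Then $s_{k+1}=0$ and $s_k\le\sqrt{\epsilon'_k}$. For $\ell=k-1,k$, the ratio $w_\ell/\hat w_\ell$ lies between $(1+\epsilon_\ell)^{-1}$ and $1+\epsilon_\ell$, so

$$s_\ell\le\sqrt{1+\epsilon_\ell}-1\le\min\{\epsilon_\ell/2,\sqrt{\epsilon_\ell}\}.$$

The definition of $A_\ell$ gives $S_{\ell-1}P_\ell=\hat P_\ell S_\ell$, that is,

$$P_\ell-\hat P_\ell=(I-S_{\ell-1})P_\ell+\hat P_\ell(S_\ell-I).$$

By Lemma S1, both $P_\ell^\top P_\ell-\hat P_\ell^\top\hat P_\ell$ and $P_\ell P_\ell^\top-\hat P_\ell\hat P_\ell^\top$ thus have norm at most

$$(\|P_\ell\|+\|\hat P_\ell\|)\,\|P_\ell-\hat P_\ell\|\le2\lambda_{\ell-1}(s_{\ell-1}+s_\ell).$$

The matrices $Q_{k+1}Q_{k+1}^\top$ and $\hat Q_{k+1}\hat Q_{k+1}^\top$ both lie between $0$ and $\lambda_k\epsilon_kI$, so their difference has norm at most $\lambda_k\epsilon_k$. From (S1),

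$$\|E^{\rm down}\|\le2\lambda_{k-1}(s_{k-1}+s_k),\qquad\|E^{\rm up}\|\le\lambda_k(2s_k+\epsilon_k).\tag{S3}$$

By (S2), $\|\mathsf{DiffL}^\bullet\|\le\|E^\bullet\|+\|\mathcal L^\bullet_{\mathfrak N\mathfrak C}\|+\|\hat{\mathcal L}^\bullet_{\mathfrak N\mathfrak D}\|$. By (S1) and Lemma S1, each of the last two terms is at most $\lambda_{k-1}\sqrt{\epsilon_{k-1}}$ in the down case and $\lambda_k\sqrt{\epsilon_k}$ in the up case. Inserting $s_{k-1}\le\sqrt{\epsilon_{k-1}}$ and $s_k\le\sqrt{\epsilon'_k}$ into (S3) gives (b). ∎

This completes the proof of (1) and (2).

**Proof of (c).** Let $\Pi=I-\hat Y\hat Y^\top$. Take a singular value decomposition $\hat Y^\top Y=U\operatorname{diag}(\mu_j)V^\top$, in which $0\le\mu_j\le1$. The choice $O=UV^\top$ gives

$$\mathrm{err}\le\|Y-\hat YO\|_F^2=2\sum_j(1-\mu_j)\le2\sum_j(1-\mu_j^2)=2\|\Pi Y\|_F^2 .\tag{S4}$$

By Assumption 2, the kernel of $\hat L$ is spanned by the columns of $\hat Y$, and its other eigenvalues are at least $\delta$. So each column $y$ of $Y$ satisfies

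$$\delta\|\Pi y\|^2\le y^\top\hat Ly .\tag{S5}$$

We bound the right-hand side in two ways.

First, $\hat L\hat Y=0$ and $Ly=0$ give $y^\top\hat Ly=(\Pi y)^\top(\hat L-L)y$. Hence $\delta\|\Pi y\|\le\|\mathsf{DiffL}^{\rm down}\|+\|\mathsf{DiffL}^{\rm up}\|$. Squaring and using (S4) proves (3).

Second, the equations $A_ky=0$ and $A_{k+1}^\top y=0$ read

$$P_ky_{\mathfrak N}=-Q_ky_{\mathfrak C},\qquad R_ky_{\mathfrak C}=0,\qquad P_{k+1}^\top y_{\mathfrak N}=0,\qquad R_{k+1}^\top y_{\mathfrak C}=-Q_{k+1}^\top y_{\mathfrak N}.$$

Put $\theta=\lambda_{k-1}\epsilon_{k-1}+\lambda_k\epsilon_k$. By (S1) and Lemma S1,

$$y_{\mathfrak N}^\top\mathcal L_{\mathfrak N\mathfrak N}y_{\mathfrak N}=y_{\mathfrak C}^\top\mathcal L_{\mathfrak C\mathfrak C}y_{\mathfrak C}=\|Q_ky_{\mathfrak C}\|^2+\|Q_{k+1}^\top y_{\mathfrak N}\|^2\le\theta .$$

Inserting $s_\ell\le\epsilon_\ell/2$ into (S3) gives $\|E^{\rm down}\|+\|E^{\rm up}\|\le3\theta$. Since $y_{\mathfrak D}=0$,

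$$y^\top\hat Ly=y_{\mathfrak N}^\top(\mathcal L_{\mathfrak N\mathfrak N}-E^{\rm down}-E^{\rm up})y_{\mathfrak N}+y_{\mathfrak C}^\top\mathcal L_{\mathfrak C\mathfrak C}y_{\mathfrak C}\le5\theta .$$

Together with (S4) and (S5), this proves (4). ∎

## B Proofs of the propositions in Sections 5 and 6

### B.1 Proof of Proposition 3: the modified eigengap

The proof of (c) uses Assumption 2(ii) only through (S5). By hypothesis, each column of $Y$ has the form $y=z+A_{k+1}u$ with $z$ supported on $\mathfrak N$. Thus $y_{\mathfrak C}$ lies in $\operatorname{im}R_{k+1}=\operatorname{im}\mathcal L^{\rm up}_{\mathfrak C\mathfrak C}$, and so $y_{\mathfrak C}^\top\mathcal L_{\mathfrak C\mathfrak C}y_{\mathfrak C}\ge\gamma^{\rm up}\|y_{\mathfrak C}\|^2$.

Let $y'$ be $y_{\mathfrak N}$ extended by zero. Since $\hat Y$ vanishes on $\mathfrak C$, we have $\|\Pi y\|^2=\|\Pi y'\|^2+\|y_{\mathfrak C}\|^2$. Therefore

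$$y^\top\hat Ly\ge\delta\|\Pi y'\|^2+\gamma^{\rm up}\|y_{\mathfrak C}\|^2\ge\min\{\delta,\gamma^{\rm up}\}\,\|\Pi y\|^2 ,$$

which replaces (S5). ∎

### B.2 Proof of Proposition 4: the counterexamples

Let $Z$ be the boundary of a tetrahedron with four outer tetrahedra attached, one on each triangle and each with its own new vertex. Then $Z$ is homotopy equivalent to $\mathbb S^2$, and it becomes contractible when the central tetrahedron is filled in.

In both families, the first piece is $Z$, the second is a filled copy of $Z$, and $\beta_2=1$. These Betti numbers match $\mathcal M_1=\mathbb S^2\times\mathbb S^3$ and $\mathcal M_2=\mathbb S^1\times\mathbb S^4$, which is all that Assumption 1 requires of the complexes.

**Without (G2).** In the second piece, give the outer tetrahedra weight $H$ and the central one weight $\eta H$. Its Laplacian depends only on $\eta$, is nonsingular, and has a singular limit as $\eta\to0$. Hence $\delta_2\to0$. Set $t=\delta_2^{2/3}$ and $H=t^{-2}$.

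In the first piece, fix a central triangle $\sigma=abc$. Give its outer tetrahedron weight 1, and the other three weight $H$. Choose a vertex $v$ of the second piece with distinct neighbours $u_1,u_2,u_3$. Form $\mathrm{SC}$ by adding, with their faces, the tetrahedron $abcv$ of weight $t$ and the tetrahedra $abvu_1$, $bcvu_2$, $cavu_3$ of weight 1.

The union of these four tetrahedra is contractible and meets each piece in a contractible set. So $\mathcal H_j(\mathrm{SC},\widehat{\mathrm{SC}})=0$ for $j\ge2$, and the inclusion induces an isomorphism on $\mathcal H_2$. Property (G1) holds.

*The eigengap $\delta$.* As $H\to\infty$, the Laplacian of the first piece tends to a direct sum of two blocks. One is the Laplacian of the three heavy tetrahedra, which is nonsingular because their union is contractible. The other is the Laplacian of the light tetrahedron relative to $\partial\sigma$. Its kernel is spanned by $(3,-1,-1,-1)$, with the faces oriented coherently and $\sigma$ listed first. The nullity is thus still 1 in the limit. It follows that $\delta_1$ has a positive limit and that $\hat Y_\sigma^2\to3/4$. In particular, $\delta=t^{3/2}$ for small $t$.

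*The eigengap $\gamma$.* We have $\mathcal L_{\mathfrak C\mathfrak C}\succeq R_2^\top R_2+R_3R_3^\top\succeq tG$, where $G$ is the middle expression with $W_3$ replaced by the identity. The weights of created edges and triangles have positive limits. So $G$ tends to a Laplacian of the pair $(\mathrm{SC},\widehat{\mathrm{SC}})$, which is nonsingular. We may take $\gamma$ to be a constant multiple of $t$, and then $\gamma/\delta\to\infty$.

*The right-hand side of (1).* The only kept triangle whose weight changes is $\sigma$, so $\epsilon_2=\epsilon'_2=t$. Each kept edge whose weight changes has weight at least $H$ and gains $O(1)$, so $\epsilon_1=O(t^2)$. By (S3) and Lemma S1, the matrices $E^{\rm down}$, $E^{\rm up}$ and $P_2^\top Q_2$ have norm $O(t)$. The matrix $Q_3R_3^\top$ has three nonzero entries, each equal to $\pm t/(1+t)$. The right-hand side of (1) is therefore $O(t^2/t^{3/2})$, which tends to zero.

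*The left-hand side of (1).* All four faces of $abcv$ have weight $1+t$, and three of them are created. The corresponding row of $A_3^\top Y=0$ gives

$$Y_\sigma^2\le3\|Y_{\mathfrak C}\|^2=3\left(1-\|Y_{\mathfrak N}\|^2\right).$$

Nothing is destroyed, so $\|\hat Y_{\mathfrak N}\|=1$. If $\mathrm{err}$ tended to zero, the left side of this display would tend to $3/4$ and the right side to $0$, a contradiction.

**Without (G1).** Give all outer tetrahedra weight 1, and the central tetrahedron of the second piece weight $t$. Form $\mathrm{SC}$ by removing that tetrahedron and filling the first piece instead, again with weight $t$.

No triangle or edge is created or destroyed. So (G2) holds, and Assumption 2(ii) holds for every $\gamma$. The parameters in Assumption 3 are $O(t)$, and by (S3) so are both modified differences. Replacing $W_3$ by the identity, as above, shows that $\delta$ is at least a constant multiple of $t$. The right-hand side of (1) is therefore $O(t)$. But $Y$ and $\hat Y$ are supported on different pieces, so $\mathrm{err}=2$. ∎
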